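# Limits of Sparsifying $I-QW$: Approximate Causal Discovery in LiGMs Is $\exists\mathbb R$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The QWO method of Shahverdikondori, Mokhtarian and Kiyavash writes every linear Gaussian model (LiGM) of a covariance matrix as $I-QW$, where $W$ is the whitening matrix and $Q$ has orthogonal rows. For acyclic models, it obtains $Q$ from a permutation by the Gram–Schmidt process. Its authors ask for efficient algorithms that minimize $\|I-QW\|_0$ over all such $Q$, which would extend the approach to models with feedback. We prove that approximating this minimum within a factor of $n^{1/3-\varepsilon}$, where $n$ is the number of variables, is hard for the existential theory of the reals under randomized reductions. This holds even when the covariance matrix is close to the identity and the sparse model is stable. We also prove an unconditional limit. Some rational covariance matrices have a model with $O(n^{4/3})$ edges, while every model whose weights are expressible by radicals has $\Omega(n^{5/3}/\log n)$ edges. For comparison, a single call to QWO achieves a factor of $n/2$.

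## 1 Introduction

Many causal discovery methods select the model with the fewest edges among those that reproduce the observed distribution. For linear Gaussian acyclic models (LiGAMs), this is a search over orderings of the variables [RU18, LAR22]. Each permutation $\pi$ determines a directed acyclic graph (DAG) $\mathcal G^\pi$, and the goal is to find the sparsest one. QWO [SMK24] computes $\mathcal G^\pi$ in $O(n^3)$ arithmetic operations, and later work accelerates ordering-based search with Cholesky updates [WHW25].

The parametrization behind QWO does not need acyclicity. For this reason, [SMK24, Section 6] proposes to learn cyclic models by minimizing $\|I-QW\|_0$ over matrices $Q$ with orthogonal rows, and leaves the design of efficient algorithms open. The acyclic method relies on two properties that such an extension would ideally keep:

1. **A discrete search space:** Each candidate has a short description, from which its edges can be computed efficiently.
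2. **Closed-form weights:** The coefficients of each candidate come from finitely many orthogonalization steps.

We show that the second property fails for LiGMs, and that the first fails unless $\exists\mathbb R\subseteq\mathrm{AM}$. Both conclusions persist if we accept polynomially more edges than necessary. Table 1 compares the two settings.

**Table 1:** Finding a sparsest model for a rational covariance matrix. Hardness is under randomized reductions.

| | LiGAMs, exact optimum | LiGMs, within $n^{1/3-\varepsilon}$ (this paper) |
|---|---|---|
| Complexity | in NP | $\exists\mathbb R$-hard |
| Short certificate | a permutation | none, unless $\exists\mathbb R\subseteq\mathrm{AM}$ |
| Weights | rational | radicals do not suffice |

Our contributions are as follows:

1. **A gap reduction:** We turn any system of homogeneous quadratic equations into a covariance matrix. A nonzero real solution gives a sparse model. Conversely, the weights of any sufficiently sparse model generate a field that contains a nonzero solution (Theorem 4.1).
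2. **Inapproximability:** It is $\exists\mathbb R$-hard to distinguish an optimum of at most $n^{4/3+\varepsilon}$ from one of at least $n^{5/3-\varepsilon}$. The same holds for $n$ versus $n^{5/4-\varepsilon}$ (Theorem 4.6).
3. **An unconditional lower bound:** Methods that compute weights by arithmetic and root extraction lose a factor of $\Omega(n^{1/3}/\log n)$, regardless of their running time (Theorem 4.7).

## 2 Notations

We write $[n]=\{1,\dots,n\}$ and use bold capitals for centered Gaussian vectors. For a matrix $A$, the number of nonzero entries is $\|A\|_0$, the operator norm is $\|A\|$, and the Frobenius norm is $\|A\|_F$. The matrix $\operatorname{diag}(A)$ is the diagonal part of $A$. The symbol $\otimes$ denotes the Kronecker product, and $\mathcal D_n^+$ is the set of $n\times n$ diagonal matrices with positive diagonal. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

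**Definition 2.1 (LiGM, $\mathcal B(C)$).** A LiGM expresses the observed vector as $(I-B)^{-1}\mathbf N$, where $\operatorname{Cov}(\mathbf N)\in\mathcal D_n^+$. Its graph $G(B)$ has an edge $j\to i$ whenever $B_{ij}\ne0$. The coefficient matrices of the LiGMs with a given positive definite covariance matrix $C$ form the set
$$\mathcal B(C)=\{B\in\mathbb R^{n\times n}:\ (I-B)C(I-B)^T\in\mathcal D_n^+\}.$$
A model is *stable* if the spectral radius of $B$ is less than one.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP. The classes BPP and AM consist of the problems with a bounded-error randomized polynomial-time reduction to P and to NP, respectively.

## 3 Sparsity-Based Causal Discovery in LiGMs

Let $W=C^{-1/2}$. By [SMK24, Theorem 4.4], $\mathcal B(C)=\{I-QW: QQ^T\in\mathcal D_n^+\}$. The problem posed there is therefore to compute
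$$\operatorname{opt}(C)=\min_{Q:\ QQ^T\in\mathcal D_n^+}\|I-QW\|_0=\min_{B\in\mathcal B(C)}\|B\|_0. \tag{1}$$
Singular matrices $Q$ are excluded because a LiGM requires $I-B$ to be invertible. The input is the rational matrix $C$, so there is no estimation error. For a subfield $K\subseteq\mathbb R$, we also define
$$\operatorname{opt}_K(C)=\min\{\|B\|_0:\ B\in\mathcal B(C)\cap K^{n\times n}\}.$$
The weights returned by QWO are regression coefficients, so they are rational. They give the following baseline.

**Proposition 3.1.** *For every permutation $\pi$, the DAG $\mathcal G^\pi$ has at most $\frac n2\operatorname{opt}(C)$ edges.*

Existing methods for cyclic Gaussian models optimize a penalized likelihood by local search [GYKZ20, ADD+20] or by gradient methods [KNSK26]. Ghassami et al. [GYKZ20] also characterize equivalent graphs through Givens rotations that annihilate one entry at a time. We know of no published hardness of approximation for (1).

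Several related problems have known lower bounds. Learning discrete Bayesian networks is NP-hard [CHM04]. The acyclic restriction of (1) asks for a sparsest Cholesky factor [RU18]. Its combinatorial version, minimum fill-in, has no polynomial-time approximation scheme unless P = NP [CS17]. Sparsifying a rectangular matrix by an arbitrary invertible transformation is hard to approximate [GN10], but that problem is trivial for the invertible matrix $W$. Kumar and Volk [KV20] construct individual matrices with no sparse factorization $A^TA$. Constant-factor $\exists\mathbb R$-hardness is known for real constraint satisfaction, through a PCP theorem [Sta26]. Our reduction does not use a PCP.

The closest work is by Dörfler et al. [DZBL24]. They prove that deciding whether a covariance matrix determines the weights of a *given* mixed graph is hard for the complement of $\exists\mathbb R$. Like them, we write quadratic equations into the covariance matrix and enforce them through uncorrelated noise terms. In (1), however, no graph is given. A reduction must rule out every sparse graph, including graphs that are far denser than the intended one and unrelated to it.

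## 4 Hardness of Sparsifying $I-QW$

We reduce from systems of the form
$$x^TM_jx=0\qquad\text{for all }j\in[h], \tag{2}$$
where $M_1,\dots,M_h$ are symmetric $m\times m$ integer matrices. We call (2) *solvable over $K$* if it has a nonzero solution in $K^m$.

**Theorem 4.1 (Gap reduction).** *There are absolute constants $c>0$ and $q_0$ with the following property. Given a system (2), a prime $q\ge\max(q_0,m^3)$ and an integer $n\ge2q^3$, Algorithm 1 runs in time polynomial in $n$ and the size of the system. It outputs a rational $n\times n$ covariance matrix $C$ with $\|C-I\|\le1/10$ such that:*

1. *If (2) is solvable over $\mathbb R$, there is always a $B\in\mathcal B(C)$ with zero diagonal, $\|B\|\le1/2$ and*
$$\|B\|_0\le6m^2q^4.$$
2. *With probability at least $4/5$, every subfield $K\subseteq\mathbb R$ over which (2) is not solvable satisfies*
$$\operatorname{opt}_K(C)\ge\frac{c\,q^5}{m^3\log q}.$$

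The model in part 1 is stable, while part 2 also covers unstable models. Appendix B contains all proofs.

### 4.1 The Reduction

Put $N=q^3$ and $k=q^2$. We first need a sparse $N\times k$ loading matrix whose transpose shrinks no sparse vector by too much.

Call the graph of a polynomial of degree at most two over $\mathbb F_q$ a *curve*. There are $N$ curves and $k$ points in $\mathbb F_q^2$. Let $S$ be the curve–point incidence matrix with each 1 replaced by an independent uniform sign. This support pattern is DeVore's [DeV07].

**Lemma 4.2 (Loading matrix).** *There are an absolute integer $\kappa\ge1$ and an absolute constant $c_0>0$ such that, for all sufficiently large primes $q$, with probability at least $9/10$,*
$$\|S\|\le\kappa q,\qquad\text{and}\qquad\|S^Ta\|^2\ge c_0q\|a\|^2\quad\text{whenever}\quad\|a\|_0\le c_0q^2/\log q.$$

The lower estimate holds for vectors with far more nonzero entries than a row of $S$ has. The two-sided restricted isometry property with small distortion is impossible in this regime [NN13]. See [GMM22] for related estimates on sparse random matrices.

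Fix a sufficiently small absolute rational constant $\delta\in(0,1)$.

---

**Algorithm 1** Encoding a quadratic system in a covariance matrix

1. **Input:** $M_1,\dots,M_h$, $q$, $n$.
2. Sample $S$. Set $L=\delta S/(\kappa q)$ if $\|S\|\le\kappa q$, and $L=0$ otherwise.
3. Let $\mu$ be the sum of the absolute values of all entries of $M_1,\dots,M_h$. Set $\eta=\delta/(k(1+\mu))$ and $D=16^{n^2+1}$.
4. Sample $k\times k$ matrices $\theta=(H,R_0,R_1,\dots,R_h)$, with all $R_j$ symmetric. The free entries of $H-I,\ R_0-I,\ R_1,\dots,R_h$ are independent and uniform in $\{\eta i/D:i\in[D]\}$.
5. Set
$$J=(I+L^TL)^{-1},\qquad C_0=I-LJL^T,$$
$$\Delta=J-\delta^2R_0,\qquad\Gamma=I_m\otimes R_0+\sum_{j=1}^hM_j\otimes R_j.$$
6. Let $\mathbf X_0,\mathbf Z_0,\mathbf Y,\mathbf V$ be independent, with covariance matrices $C_0,\ \Delta,\ \Gamma$ and $I_{n-N-(m+1)k}$.
7. Set $\mathbf X=\mathbf X_0+L\mathbf Z_0$ and $\mathbf Z=H^T\mathbf Z_0$.
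8. **Return** the covariance matrix $C$ of $(\mathbf X,\mathbf Z,\mathbf Y,\mathbf V)$.

---

The block $\mathbf V$ is padding. We write $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_m)$, where each $\mathbf Y_i$ has $k$ coordinates. If vectors in $\mathbb R^n$ are split as $a=(a^X,a^Z,a^Y,a^V)$, then
$$\begin{aligned}a^TCb={}&(a^X)^TC_0b^X+(L^Ta^X+Ha^Z)^T\Delta\,(L^Tb^X+Hb^Z)\\&+(a^Y)^T\Gamma b^Y+(a^V)^Tb^V.\end{aligned} \tag{3}$$

Suppose that $x$ is a unit solution of (2). The matrices $R_1,\dots,R_h$ then cancel in the covariance of $\sum_ix_i\mathbf Y_i$. As a result, the $N$ coordinates of $\mathbf X+\delta L\sum_ix_i\mathbf Y_i$ are independent. Each involves at most $mq+1$ variables, and they serve as noise terms of a sparse model.

**Lemma 4.3 (A solution gives a sparse model).** *The output of Algorithm 1 satisfies $\|C-I\|\le1/10$ and part 1 of Theorem 4.1.*

Without a solution, the matrices $R_j$ cannot cancel on any large subspace. In the terminology of non-commutative rank [IQS17], $\sum_jM_j\otimes R_j$ belongs to a blow-up of the span of the $M_j$. We need the following property of this blow-up.

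**Lemma 4.4 (No cancellation).** *Suppose that (2) is not solvable over $K$, and let $F\subseteq K^{mk}$ be a subspace of dimension $r$. Consider the linear forms*
$$(R_1,\dots,R_h)\longmapsto b^T\Big(\sum_jM_j\otimes R_j\Big)b',\qquad b,b'\in F,$$
*in the free entries of the symmetric matrices $R_j$. Their span has dimension at least $r^2/(2m^3)$.*

We use this to compare constraints with parameters. Making $t$ suitable noise terms orthonormal imposes $\Omega(t^2/m^3)$ conditions on $\theta$. If each noise term involves only $s$ variables, just $ts$ weights are available to meet these conditions.

**Lemma 4.5 (No sparse orthonormal family).** *Fix $L$ and positive integers $s,t\le n$ with $s<t/(12m^3)$. With probability at least $15/16$ over $\theta$, the following holds for every subfield $K\subseteq\mathbb R$ over which (2) is not solvable. There are no $a_1,\dots,a_t\in\mathbb R^n$ such that*

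1. *each $a_i$ is a real multiple of a vector in $K^n$, and $\|a_i\|_0\le s$;*
2. *the vectors $L^Ta_1^X,\dots,L^Ta_t^X$ are linearly independent;*
3. *the matrix $(a_i^TCa_j)_{i,j\in[t]}$ is the identity.*

To prove Theorem 4.1, we use Lemma 4.2 to find such a family, with $t=\Omega(q^2)$, among the normalized rows of $I-B$ for any sparse model $B$.

### 4.2 Consequences for Search Methods

Taking $K=\mathbb R$ gives the computational lower bound.

**Theorem 4.6 (Inapproximability).** *Fix $0<\varepsilon<1/6$. For rational covariance matrices with $\|C-I\|\le1/10$, each of the following tasks is $\exists\mathbb R$-hard under randomized polynomial-time reductions:*

- *(a) distinguishing $\operatorname{opt}(C)\le n^{4/3+\varepsilon}$ from $\operatorname{opt}(C)\ge n^{5/3-\varepsilon}$;*
- *(b) distinguishing $\operatorname{opt}(C)\le n$ from $\operatorname{opt}(C)\ge n^{5/4-\varepsilon}$.*

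*Hence no randomized polynomial-time algorithm approximates (1) within $n^{1/3-\varepsilon}$ unless $\exists\mathbb R\subseteq\mathrm{BPP}$. No language in NP separates the two cases of (a) or of (b), accepting the sparse case, unless $\exists\mathbb R\subseteq\mathrm{AM}$. The decision version of (1) is $\exists\mathbb R$-complete under randomized reductions.*

The theorem concerns only the number of edges, so it also applies to algorithms that return a feasible graph without its weights. The statement about NP rules out, under its hypothesis, any polynomial-length replacement for permutations whose feasibility and edge count can be checked in polynomial time.

Smaller fields give lower bounds with no complexity assumption. Let $K_{\mathrm{rad}}$ be the field of real numbers expressible by radicals over $\mathbb Q$.

**Theorem 4.7 (No closed-form weights).** *Fix $0<\varepsilon<1/6$. For all sufficiently large $n$, there are rational $n\times n$ covariance matrices $C$ and $C'$, each within $1/10$ of $I$ in operator norm, such that:*

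- *(a) $\operatorname{opt}(C)=O(n^{4/3})$ and $\operatorname{opt}_{K_{\mathrm{rad}}}(C)=\Omega(n^{5/3}/\log n)$.*
- *(b) If $B\in\mathcal B(C')$ and $\|B\|_0\le n^{1/3-\varepsilon}\operatorname{opt}(C')$, then the entries of $B$ generate a field of degree at least $2^{n^{\varepsilon/6}-2}$ over $\mathbb Q$.*

For example, take the output of QWO for any permutation and scale its noise terms to unit variance. Then apply any finite sequence of Givens rotations, each chosen to annihilate a nonzero entry. These steps use only arithmetic and square roots. On the matrix in (a), every resulting model therefore has $\Omega(n^{1/3}/\log n)$ times the optimal number of edges.

## 5 Conclusion, Limitations, and Future Work

We have shown that the cyclic extension of QWO's objective cannot be efficiently approximated within $n^{1/3-\varepsilon}$ unless $\exists\mathbb R\subseteq\mathrm{BPP}$. Methods with closed-form weights cannot achieve this factor in any amount of time.

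The results have three limitations. First, the reduction is randomized. Second, it uses exact covariance matrices with polynomially many bits, and we make no claim about models that fit $C$ only approximately. Third, the sparse models are not faithful: they join $\mathbf Y$ to $\mathbf X$ although these vectors are independent. Efficient algorithms under genericity assumptions are not excluded.

The best achievable approximation exponent remains open between $1/3$ and the value $1$ from Proposition 3.1. Raising the lower bound requires different instances, since every output of Algorithm 1 has a model with at most $q^5+6m^2q^4$ edges (Remark B.1).

# Appendix

Appendix A states the published results that we use. Appendix B proves the claims of the main text.

## A Existing Results

**Fact A.1 [AAM18].** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$.

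**Fact A.2 [Lat05].** A random matrix $S$ with independent centered entries satisfies
$$\mathbb E\|S\|=O\Big(\max_i\big(\textstyle\sum_j\mathbb ES_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb ES_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb ES_{ij}^4\big)^{1/4}\Big).$$

**Fact A.3 [Hei83].** If a complex affine variety is defined by $r$ polynomials of degree at most $d$, the degrees of its irreducible components sum to at most $d^r$. The Zariski closure of a linear image of an irreducible variety has degree at most that of the variety. A proper irreducible subvariety of $\mathbb C^p$ of degree $e$ lies in the zero set of a nonzero polynomial of degree at most $e$.

**Fact A.4 [Sch80].** Let the variables of a nonzero polynomial of degree $d$ be independent, each uniform in a set of size $D$. The polynomial vanishes with probability at most $d/D$.

**Fact A.5 [Osa87].** The polynomial $z^6-z-1$ is irreducible over $\mathbb Q$, and its Galois group is the symmetric group on its six roots.

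## B Formal Proofs

### Proof of Proposition 3.1

Consider the graph of nonzero entries of $C$, and let its connected components have sizes $n_1,\dots,n_r$. For $B\in\mathcal B(C)$, variables in different weakly connected components of $G(B)$ are independent. So $G(B)$ has at most $r$ such components, and $\|B\|_0\ge n-r=\sum_i(n_i-1)$.

The DAG $\mathcal G^\pi$ comes from regressing each variable on its predecessors, so it has no edge between different components of $C$. It therefore has at most $\sum_in_i(n_i-1)/2\le\frac n2\operatorname{opt}(C)$ edges. ∎

### Proof of Lemma 4.2

Each curve has $q$ points, each point lies on $q^2$ curves, and two distinct curves share at most two points. Fact A.2 gives $\mathbb E\|S\|=O(q)$. By Markov's inequality, $\|S\|\le\kappa q$ with probability at least $19/20$ for a suitable $\kappa$.

Put $\ell=\lceil q/4\rceil$ and $s_0=\lfloor c_0q^2/\log q\rfloor$. For a unit vector $a\in\mathbb R^N$, let $P$ index its $\ell$ largest coordinates in absolute value, and let $a'$ be $a$ with these coordinates set to zero. Then $\|a'\|_\infty^2\le4/q$. Call $a$ *spread* if $\|a'\|\ge1/4$, and *concentrated* otherwise. This is the usual split into incompressible and compressible vectors [RV08].

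**Spread vectors.** Fix a spread unit vector $a$. For a point $u$, put $\sigma_u=\sum_{f\ni u}(a'_f)^2$, where $f$ ranges over curves. Then
$$\sum_u\sigma_u=q\|a'\|^2\ge\frac q{16},\qquad\sum_u\sigma_u^2\le q\sum_f(a'_f)^4+2\|a'\|^4\le6.$$
The Paley–Zygmund inequality, applied to a uniformly random point, shows that at least $q^2/6144$ points have $\sigma_u\ge1/(32q)$.

At such a point, $(S^Ta)_u$ is a weighted sum of independent signs. Its variance $v$ is at least $\sigma_u$, and its fourth moment is at most $3v^2$. By Paley–Zygmund again, $(S^Ta)_u^2\ge1/(64q)$ with probability at least $1/12$. These events are independent for different $u$. Chernoff's bound therefore gives absolute constants $\alpha,\beta>0$ with
$$\Pr\big(\|S^Ta\|<\alpha\sqrt q\big)\le e^{-\beta q^2}.$$

For each set of $s_0$ coordinates, take a maximal $1/q$-separated set of spread unit vectors supported on it. Together these sets contain at most $N^{s_0}(3q)^{s_0}=(3q^4)^{s_0}$ vectors. If $c_0$ is small enough, then with probability $1-o(1)$ all of them satisfy $\|S^Ta\|\ge\alpha\sqrt q$. If also $\|S\|\le\kappa q$, every spread unit vector with $\|a\|_0\le s_0$ satisfies
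$$\|S^Ta\|\ge\alpha\sqrt q-\kappa\ge\tfrac\alpha2\sqrt q$$
for large $q$.

**Concentrated vectors.** Let $P$ be any set of $\ell$ curves. Call a point *private* if it lies on exactly one curve of $P$. Each curve of $P$ has at least $q-2(\ell-1)\ge q/2$ private points. Let $\widetilde S_P$ consist of the rows of $S$ indexed by $P$, with the entries at non-private points set to zero.

Let $P'$ be a set of $s_0$ curves disjoint from $P$, and let $S_{P'}$ consist of the corresponding rows of $S$. Fix unit vectors $y\in\mathbb R^P$ and $z\in\mathbb R^{P'}$. Conditioned on the rows in $P$, the number $y^T\widetilde S_PS_{P'}^Tz$ is a weighted sum of independent signs. Its squared weights sum to
$$\sum_{f'\in P'}z_{f'}^2\sum_{u\in f'}(\widetilde S_P^Ty)_u^2\le\sum_{f'\in P'}z_{f'}^2\sum_{f\in P}2y_f^2=2.$$
By Hoeffding's inequality, its absolute value exceeds $q/2$ with probability at most $2e^{-q^2/16}$.

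The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on two such nets. A union bound over the nets and over $(P,P')$ gives
$$\|\widetilde S_PS_{P'}^T\|\le q\qquad\text{for all }P,P', \tag{4}$$
except with probability $2(9q^3)^{\ell+s_0}e^{-q^2/16}$. This is $o(1)$ if $c_0$ is small enough.

Now let $a$ be a concentrated unit vector with $\|a\|_0\le s_0$, and let $P$ index its $\ell$ largest coordinates. Put $w=\widetilde S_P^Ta_P$. Then $\frac q2\|a_P\|^2\le\|w\|^2\le q\|a_P\|^2$. Choosing $P'$ to contain the support of $a'$, we get from (4) that
$$\langle w,S^Ta\rangle=\|w\|^2+\langle w,S^Ta'\rangle\ge\tfrac q2\|a_P\|^2-\tfrac q4\|a_P\|.$$
Since $\|a_P\|>9/10$, it follows that $\|S^Ta\|\ge\sqrt q\,(\|a_P\|/2-1/4)\ge\sqrt q/5$.

The total failure probability is at most $1/20+o(1)$. Requiring also $c_0\le\min(\alpha^2/4,1/25)$ completes the proof. ∎

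### Proof of Lemma 4.3

We always have $\|L\|\le\delta$ and $\|L\|_0\le q^4$. Each of $H-I,\ R_0-I,\ R_1,\dots,R_h$ has norm at most $k\eta=\delta/(1+\mu)$, so $\|\sum_jM_j\otimes R_j\|\le\delta$. Thus $J,C_0,\Delta,\Gamma$ and $C$ are all within $O(\delta)$ of the identity in operator norm. For small $\delta$ they are positive definite, and $\|C-I\|\le1/10$.

Let $x$ be a real unit solution of (2), and put $\mathbf U=\mathbf Z_0+\delta\sum_ix_i\mathbf Y_i$. This vector is independent of $\mathbf X_0$, and
$$\operatorname{Cov}(\mathbf U)=\Delta+\delta^2\Big(R_0+\sum_j(x^TM_jx)R_j\Big)=J.$$
Define
$$\begin{aligned}\mathbf N_1&=\mathbf X_0+L\mathbf U=\mathbf X+\delta L\textstyle\sum_ix_i\mathbf Y_i,\\ \mathbf N_2&=\mathbf U-L^T\mathbf X_0=-L^T\mathbf X+J^{-1}H^{-T}\mathbf Z+\delta\textstyle\sum_ix_i\mathbf Y_i.\end{aligned}$$
Since $L^TC_0=JL^T$, we have
$$\begin{aligned}\operatorname{Cov}(\mathbf N_1)&=C_0+LJL^T=I,\\ \operatorname{Cov}(\mathbf N_2)&=J+JL^TL=I,\\ \operatorname{Cov}(\mathbf N_2,\mathbf N_1)&=JL^T-L^TC_0=0.\end{aligned}$$

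Next, let $\mathbf Y'=\mathbf Y-\operatorname{Cov}(\mathbf Y,\mathbf U)J^{-1}\mathbf U$. This is a linear function of $(\mathbf Z,\mathbf Y)$. It is uncorrelated with $\mathbf U$ and $\mathbf X_0$, and hence with $\mathbf N_1$ and $\mathbf N_2$. The matrix $\operatorname{Cov}(\mathbf Y,\mathbf U)=\delta\Gamma(x\otimes I_k)$ has norm $O(\delta)$, so $\operatorname{Cov}(\mathbf Y')$ is within $O(\delta)$ of $I$. Put $\mathbf N_3=\operatorname{Cov}(\mathbf Y')^{-1/2}\mathbf Y'$.

Let $A$ be the matrix that maps $(\mathbf X,\mathbf Z,\mathbf Y,\mathbf V)$ to $(\mathbf N_1,\mathbf N_2,\mathbf N_3,\mathbf V)$. Then $ACA^T=I$, and the formulas above give $\|A-I\|=O(\delta)$. For small $\delta$, the matrix $B=I-\operatorname{diag}(A)^{-1}A$ therefore lies in $\mathcal B(C)$, has zero diagonal, and satisfies $\|B\|\le1/2$.

The nonzero entries of $B$ lie in three blocks:

- at most $mq^4$ in the $\mathbf X$ rows and $\mathbf Y$ columns;
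- at most $q^4$ in the $\mathbf Z$ rows and $\mathbf X$ columns;
- at most $(m+1)^2q^4$ in the square block indexed by $(\mathbf Z,\mathbf Y)$.

Their total is at most $(m+1)(m+2)q^4\le6m^2q^4$. ∎

**Remark B.1.** Whether or not (2) is solvable, the vector $R_0^{1/2}\operatorname{Cov}(\mathbf Y_1)^{-1/2}\mathbf Y_1$ has covariance $R_0$ and can replace $\sum_ix_i\mathbf Y_i$ above. The first block then has at most $Nk=q^5$ nonzero entries. Hence $\operatorname{opt}(C)\le q^5+6m^2q^4$ always holds.

### Proof of Lemma 4.4

Index $b\in K^{mk}$ by $[m]\times[k]$, and for $u\in[k]$ write $b(u)=(b_{i,u})_{i\in[m]}\in K^m$. The *leading index* of $b\ne0$ is the largest $u$ with $b(u)\ne0$. Let $\mathcal I$ be the set of leading indices of nonzero vectors in $F$.

Consider the subspaces $F_u=\{b\in F:b(v)=0\text{ for all }v>u\}$. The difference $\dim F_u-\dim F_{u-1}$ is at most $m$, and it is zero unless $u\in\mathcal I$. Hence $|\mathcal I|\ge r/m$.

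For each $u\in\mathcal I$, choose $b_u\in F$ with leading index $u$, and put $y_u=b_u(u)\ne0$. Call a pair $u\le v$ in $\mathcal I$ *active* if $y_u^TM_jy_v\ne0$ for some $j$.

**Active pairs give independent forms.** For $u\le v$, the form associated with $b_u$ and $b_v$ is
$$\phi_{uv}=\sum_j\sum_{u'\le u}\sum_{v'\le v}(R_j)_{u'v'}\;b_u(u')^TM_jb_v(v').$$
The coefficient of the variable $(R_j)_{uv}=(R_j)_{vu}$ is $y_u^TM_jy_v$. Every other position $(u',v')$ in the sum has $u'+v'<u+v$.

Given a nontrivial linear combination of the forms of active pairs, choose a participating pair with $u+v$ maximal. Some variable $(R_j)_{uv}$ occurs in its form and in no other participating form. The combination is therefore nonzero.

**There are many active pairs.** Every pair $(u,u)$ is active, because $y_u$ does not solve (2). Consider the graph on $\mathcal I$ whose edges are the active pairs $u<v$.

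Suppose that this graph has an independent set of size $m+1$. One of the corresponding vectors, say $y_u$, is a linear combination of the other $m$. Then $y_u^TM_jy_u=0$ for every $j$, a contradiction. So the independence number is at most $m$.

By Turán's theorem, the graph has at least $|\mathcal I|^2/(2m)-|\mathcal I|/2$ edges. Adding the $|\mathcal I|$ pairs $(u,u)$ gives at least $|\mathcal I|^2/(2m)\ge r^2/(2m^3)$ active pairs. ∎

### Proof of Lemma 4.5

Let $p$ be the number of free entries of $\theta$. Formula (3) defines a symmetric matrix $C(\theta)$ for every $\theta\in\mathbb C^p$. Its entries are polynomials of degree at most three in $\theta$.

**Step 1: a fixed family imposes many conditions.** Let $a=(a_1,\dots,a_t)$ satisfy conditions 1 and 2 for a field $K$ over which (2) is not solvable. Define
$$\Theta_a=\{\theta\in\mathbb C^p:\ (a_i^TC(\theta)a_j)_{i,j}=I\}.$$
We claim that, if $\Theta_a$ is nonempty,
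$$\dim\Theta_a\le p-\frac{t^2}{12m^3}. \tag{5}$$

Let $E$ be the real span of the $a_i$. By condition 2, $\dim E=t\le k$, and the map $e\mapsto L^Te^X$ is injective on $E$. For fixed $e,e'\in E$, the value $e^TC(\theta)e'$ is constant on $\Theta_a$. Let $r$ be the dimension of $\{e^Y:e\in E\}$.

*Case 1: $r\ge t/2$.* By condition 1, this space has a basis in $K^{mk}$. Let $F$ be the $K$-span of that basis. Fix $H$ and $R_0$. By (3), every form in Lemma 4.4 is then constant on the corresponding slice of $\Theta_a$. So every such slice has codimension at least $r^2/(2m^3)\ge t^2/(8m^3)$ in the space of $(R_1,\dots,R_h)$. This proves (5).

*Case 2: $r<t/2$.* The space $E_0=\{e\in E:e^Y=0\}$ has dimension $d>t/2$. Choose a basis $e_1,\dots,e_d$ of $E_0$ and an integer $d_1$ such that $e_1^Z,\dots,e_{d_1}^Z$ are linearly independent and $e_i^Z=0$ for $i>d_1$. Let $\Phi(H)$ be the $k\times d$ matrix with columns $L^Te_i^X+He_i^Z$. By (3),
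$$\Phi(H)^T\Delta\,\Phi(H)\quad\text{is constant on }\Theta_a. \tag{6}$$

The last $d-d_1$ columns of $\Phi(H)$ are fixed and linearly independent. The first $d_1$ columns are a surjective affine function of $H$. Modulo the fixed columns, they form an arbitrary $(k-d+d_1)\times d_1$ matrix, and $\Phi(H)$ has rank $\rho$ exactly when this matrix has rank $\rho-d+d_1$. By the dimension formula for matrices of a given rank, the set of $H$ with $\operatorname{rank}\Phi(H)=\rho$ is empty or has codimension
$$(k-\rho)(d-\rho)\ge(d-\rho)^2.$$

For each such $H$, condition (6) prescribes the symmetric bilinear form $\Delta=J-\delta^2R_0$ on a subspace of dimension $\rho$. This imposes $\rho(\rho+1)/2$ independent affine conditions on $R_0$. Hence the part of $\Theta_a$ where $\Phi(H)$ has rank $\rho$ has codimension at least
$$(d-\rho)^2+\frac{\rho^2}2\ge\frac{d^2}3\ge\frac{t^2}{12}.$$
Taking the union over $\rho$ proves (5).

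**Step 2: a random $\theta$ avoids all families.** We pass from a dimension bound to a finite grid through a degree bound, as in [HS80]. Fix sets $P_1,\dots,P_t\subseteq[n]$ of size $s$. Consider the variety
$$\mathcal V=\{(a,\theta):\ \operatorname{supp}(a_i)\subseteq P_i\text{ for all }i,\ \ (a_i^TC(\theta)a_j)_{i,j}=I\}\subseteq\mathbb C^{ts}\times\mathbb C^p.$$
It is defined by at most $t^2$ equations of degree at most five. Call an irreducible component of $\mathcal V$ *small* if its dimension is less than $p$.

By Fact A.3, the projections to $\mathbb C^p$ of all small components lie in the zero set of one nonzero polynomial of degree at most $5^{t^2}$. Multiply these polynomials over the at most $2^{nt}$ choices of $(P_1,\dots,P_t)$. The product $g$ is nonzero, has degree at most $10^{n^2}$, and does not depend on $K$. By Fact A.4, the sampled $\theta$ satisfies $g(\theta)\ne0$ with probability at least $15/16$.

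Suppose that a family $a$ satisfies conditions 1–3 for the sampled $\theta$ and some field as in the lemma. Choose sets $P_i$ containing its supports, and let $\mathcal V'$ be an irreducible component of $\mathcal V$ through $(a,\theta)$. Fixing the $ts$ coordinates of $a$ leaves a nonempty subvariety of $\mathcal V'$ of dimension at least $\dim\mathcal V'-ts$. This subvariety lies in $\{a\}\times\Theta_a$. By (5),
$$\dim\mathcal V'\le ts+p-\frac{t^2}{12m^3}<p.$$
So $\mathcal V'$ is small, and $g(\theta)=0$. Hence no such family exists when $g(\theta)\ne0$. ∎

### Proof of Theorem 4.1

Since $m+1\le q$, we have $N+(m+1)k\le2q^3\le n$, so the padding is well defined. The test in line 2 asks whether the integer matrix $\kappa^2q^2I-S^TS$ is positive semidefinite, which is decidable in polynomial time. The other steps are rational matrix operations on numbers of polynomial length. Lemma 4.3 gives the bound on $\|C-I\|$ and part 1.

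For part 2, put
$$c_1=\frac{c_0\delta^2}{\kappa^2},\qquad t=\Big\lceil\frac{c_1q^2}4\Big\rceil,\qquad s=\Big\lfloor\frac{c_1q^2}{50m^3\log q}\Big\rfloor.$$
Then $s<t/(12m^3)$ and $s\le c_0q^2/\log q$. Because $q\ge\max(q_0,m^3)$, the expression inside the floor is at least one when $q_0$ is large. Thus $s\ge c_1q^2/(100m^3\log q)$.

The conclusions of Lemmas 4.2 and 4.5 both hold with probability at least $1-\frac1{10}-\frac1{16}>\frac45$. Assume that they do. Then
$$\|L^Tv\|^2\ge\frac{c_1}q\|v\|^2\qquad\text{whenever }\|v\|_0\le s. \tag{7}$$

Let $K\subseteq\mathbb R$ be a field over which (2) is not solvable, and let $B\in\mathcal B(C)\cap K^{n\times n}$. Scale the rows of $I-B$ to obtain a real matrix $A$ with $ACA^T=I$. Since $A$ is square, $A^TA=C^{-1}$. Hence $\|A\|^2\le2$, and every column of $A$ has squared norm at least $10/11$.

Call a row of $A$ *light* if it has at most $s$ nonzero entries, and *heavy* otherwise. Suppose that at most $N/8$ rows are heavy. Let $A'$ be the submatrix formed by the light rows and the $N$ columns of $\mathbf X$. Each row of $A$ has squared norm at most $2$, so
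$$\|A'\|_F^2\ge\frac{10}{11}N-2\cdot\frac N8\ge\frac N2.$$
Applying (7) to each row of $A'$ gives $\|A'L\|_F^2\ge c_1q^2/2$. Also, $\|A'L\|^2\le2$. Therefore
$$\operatorname{rank}(A'L)\ge\frac{\|A'L\|_F^2}{\|A'L\|^2}\ge\frac{c_1q^2}4.$$
We can thus choose $t$ light rows $a_1,\dots,a_t$ of $A$ for which the vectors $L^Ta_i^X$ are linearly independent. These rows satisfy all three conditions of Lemma 4.5, a contradiction.

So more than $N/8$ rows are heavy. Each has at least $s$ nonzero entries off the diagonal, and these positions are also nonzero in $B$. Consequently,
$$\|B\|_0\ge\frac{Ns}8\ge\frac{c_1}{800}\cdot\frac{q^5}{m^3\log q}.\qquad∎$$

### Proof of Theorem 4.6

Start with an instance of the problem in Fact A.1. Add a variable $x_0$, and replace the three types of equations by
$$x_ix_0=x_0^2,\qquad(x_i+x_j-x_l)x_0=0,\qquad x_ix_j=x_0^2.$$
For each original variable $x_i$, also add a variable $z_i$ and the equation
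$$(2x_i-x_0)(2x_0-x_i)=z_i^2.$$
If $x_0=0$, these last equations force every real variable to vanish. If $x_0=1$, they can be solved for the $z_i$ exactly when all $x_i\in[1/2,2]$. After multiplying the equations by two, we obtain a system (2) that is solvable over $\mathbb R$ exactly when the original instance is satisfiable.

Let $q_1$ be the larger of $m^{\lceil3/\varepsilon\rceil}$ and a sufficiently large constant depending on $\varepsilon$. Find a prime $q\in[q_1,2q_1]$, which takes time polynomial in $m$. Since $m\le q^{\varepsilon/3}$, Theorem 4.1 with $K=\mathbb R$ gives the following:

- If the instance is satisfiable, then $\operatorname{opt}(C)\le6m^2q^4\le6q^{4+2\varepsilon/3}$.
- Otherwise, $\operatorname{opt}(C)\ge cq^{5-\varepsilon}/\log q$ with probability at least $4/5$.

For (a), take $n=2q^3$. Then $n^{4/3+\varepsilon}\ge q^{4+3\varepsilon}$ and $n^{5/3-\varepsilon}=O(q^{5-3\varepsilon})$. For (b), take $n=6m^2q^4$. Then $n^{5/4-\varepsilon}=O(q^{5-3\varepsilon})$. In both cases the stated gap holds for large $q$.

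An $n^{1/3-\varepsilon}$-approximation distinguishes the two cases of (a) with $\varepsilon/3$ in place of $\varepsilon$. Composing it with the reduction, and repeating to reduce the error, gives $\exists\mathbb R\subseteq\mathrm{BPP}$. Composing the reduction with a separating language in NP gives $\exists\mathbb R\subseteq\mathrm{AM}$.

Finally, $\operatorname{opt}(C)\le e$ holds exactly when there are real numbers $B_{ij}$ and $z_{ij}$ with
$$(I-B)C(I-B)^T\in\mathcal D_n^+,\qquad z_{ij}^2=z_{ij},\qquad(1-z_{ij})B_{ij}=0,\qquad\sum_{i,j}z_{ij}\le e.$$
So the decision problem belongs to $\exists\mathbb R$. ∎

### Proof of Theorem 4.7

By Bertrand's postulate, choose a prime $q$ with $2q^3\le n$ and $q=\Omega(n^{1/3})$.

(a) Consider the system in $m=4$ variables
$$x_2^2=x_1x_3,\qquad x_3^2=x_2x_4,\qquad x_1x_4=x_2x_3,\qquad x_4^2=x_1x_2+x_1^2.$$
If $x_1=0$, all variables vanish. The nonzero solutions are therefore the nonzero multiples of $(1,z,z^2,z^3)$ with $z^6-z-1=0$. This polynomial has a real root in $(1,2)$. By Fact A.5, it has no root expressible by radicals. So the system is solvable over $\mathbb R$ but not over $K_{\mathrm{rad}}$. Any output of Algorithm 1 that satisfies part 2 of Theorem 4.1 has the stated properties.

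(b) Take $m=\lfloor n^{\varepsilon/6}\rfloor$, so that $q\ge m^3$ for large $n$. Consider the system
$$x_2^2=2x_1^2,\qquad x_{i+1}^2=x_1x_i\quad(2\le i<m).$$
It has a positive real solution. Every nonzero solution has $x_1\ne0$ and $(x_m/x_1)^{2^{m-1}}=2$. By Eisenstein's criterion, any field over which the system is solvable has degree at least $2^{m-1}$ over $\mathbb Q$.

Let $C'$ be an output of Algorithm 1 that satisfies part 2 of Theorem 4.1. The ratio between the bounds in parts 2 and 1 is
$$\frac{cq}{6m^5\log q},$$
which exceeds $n^{1/3-\varepsilon}$ for large $n$. If $\|B\|_0\le n^{1/3-\varepsilon}\operatorname{opt}(C')$, the system must therefore be solvable over the field generated by the entries of $B$. That field has degree at least $2^{m-1}\ge2^{n^{\varepsilon/6}-2}$. ∎
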